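\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\first}{first}

\title{Where Do Two Outputs First Differ?\\ Short Proofs of the Error Laws for Constraint Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruning decoder consults a noisy oracle only on questions that its earlier answers leave open. Gui and Shen (2026) proved two central laws for the resulting errors. Under implication rules and a random order, one wrong answer corrupts one fact on average. For records of one entity, the risk is governed by the Wiener index of a spanning tree. Their proofs follow the decoder's state through a run. We derive both laws, in full, from a classical property of the output alone: at the first question where it differs from another feasible output, it agrees with the oracle. The first law takes two such comparisons, and the second takes one for each tree edge. The same method gives their Horn hub formula and their decomposition over several entities. We also show that random-order pruning under 2-CNF constraints does not increase risk at any error rate, and we disprove their conjectured bound for general Horn theories.
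\end{abstract}

\section{INTRODUCTION}

Logical constraints let a system deduce some facts instead of buying them from an annotator or a language model. A taxonomy that has accepted ``this is a sparrow'' need not ask whether the object is a bird. A record matcher saves comparisons in the same way through transitivity \citep{wang}.

The deductions, however, inherit the oracle's mistakes. Suppose the object is no bird at all, and the oracle errs only by calling it a sparrow. Two consistent outputs compete: the truth, and ``sparrow and bird''. The oracle supports each on one question, and the question asked first selects the winner. The loss is 0 or 2, with mean 1 under a random order.

\citet{gs} quantify this effect. We take their main results to be the damage theorem that answers the question in their title (their Theorem~2, with its conservation corollary) and the Wiener law (their Theorem~8). Their proofs, the only ones we know, determine what the accepted answers entail as the run proceeds. We argue as in the example: name a competing output, and look at the first question on which it differs from the actual one. This gives the following results.
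\begin{itemize}
\item \textbf{The cost of one wrong answer.} Comparing the output with the truth and with the smallest consistent set of errors proves the damage theorem for every theory and order that it covers (Theorem~\ref{thm:damage}).
\item \textbf{The Wiener law.} Comparing the output with a copy altered across one cut proves the law for every order and error rate. No induction over the run is needed (Theorem~\ref{thm:wiener}).
\item \textbf{Horn hubs and several entities.} Other choices of competitor give the hub formula and the locality of a false merge (Theorems~\ref{thm:hub} and~\ref{thm:multi}).
\item \textbf{Two additional results.} The conservation law holds with no remainder in its upper bound (Corollary~\ref{cor:cons}), and the body-size conjecture is false (Proposition~\ref{prop:counter}). The four theorems do not depend on these additions.
\end{itemize}
Appendix~\ref{app} contains complete proofs, which assume no result of \citet{gs}.

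\section{RELATED WORK}

\paragraph{Priorities and sequential decisions.} Accepting statements in order of priority, whenever consistency permits, is a standard construction in default reasoning and belief revision \citep{brewka,benferhat,nebel}. It also appears in sequential judgment aggregation \citep{list,npp}. That this construction returns a lexicographic optimum is well known, and Lemma~\ref{lem:compare} is a form of that fact. Our contribution is the choice of competitors that turns it into the error laws.

\paragraph{Pairwise constraints and random queries.} Proposition~\ref{prop:repair} is the familiar observation behind the 2-SAT algorithm of \citet{eis}; a special case is Proposition~3 of \citet{gs}. For labels on a dominance order, \citet{tao} shows that random probing with elimination has expected error at most twice that of the best monotone classifier. That error is measured against the supplied labels, whereas ours is measured against a hidden truth. Our proof of Corollary~\ref{cor:cons} averages over the next uniform query, a device also used in the pivot analysis of \citet{acn}.

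\paragraph{Entity resolution and spanning trees.} The union-find pipeline is due to \citet{wang}. Its connection with the Wiener index of the tree of \citet{kruskal} is due to \citet{gs}, as is the idea of counting wrong answers along tree paths. We keep that count, their first-order expansion and their arrival-time integral for the hub. What we replace is the analysis of the decoder.

\section{SETTING AND COMPARISON LEMMA}\label{sec:setting}

\paragraph{Questions and the decoder.} Let $V$ be a set of $n$ binary questions. The vectors in $\{0,1\}^V$ that obey the constraints are the \emph{codewords}, and one of them is the truth $x^\star$. The oracle holds an arbitrary answer vector $y$.

The \emph{greedy decoder} scans $V$ in an order $\pi$. Call a codeword a \emph{survivor} if it matches all answers accepted so far. A question on which the survivors agree is skipped. Any other question $i$ is queried, and $y_i$ is accepted. A query always leaves a survivor, and at the end the survivors agree everywhere. Exactly one therefore remains, and it is the output $G_\pi(y)$.

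\begin{lemma}[Comparison lemma]\label{lem:compare}
Let $x=G_\pi(y)$. For every codeword $z\ne x$, the first question $i$ with $x_i\ne z_i$ has $x_i=y_i$. No other codeword $x$ has this property.
\end{lemma}

\paragraph{Error sets.} The \emph{error set} of a vector is the set of questions on which it differs from $x^\star$. A set is \emph{feasible} if it is the error set of a codeword; in particular, $\emptyset$ is feasible. Write $X$ for the error set of the output, $Z$ for that of $y$, and $\first(A)$ for the earliest element of a nonempty set $A$. With $\sd$ denoting symmetric difference, Lemma~\ref{lem:compare} says that
\begin{equation}\label{eq:compare}
\first(X\sd M)\in Z\sd M\qquad\text{for every feasible }M\ne X.
\end{equation}
For example, if $Z$ is feasible, the choice $M=Z$ shows that $X=Z$.

\paragraph{Damage and risk.} The \emph{damage} $D_\pi(a)$ is $|X|$ when $Z=\{a\}$. The \emph{risk} $R$ is $\E|X|$ when each answer $a$ is wrong with probability $\eps_a\le\eps$, independently of the other answers and of $\pi$. Correct answers cause no loss, and two or more errors occur with probability at most $\binom n2\eps^2$. Hence, on a fixed instance,
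\begin{equation}\label{eq:first}
R=\sum_a\eps_a\,\E_\pi D_\pi(a)+O(\eps^2).
\end{equation}
Table~\ref{tab} lists the competitor used for each theorem.

\begin{table}[ht]
\centering\small
\caption{The decoder analysis in \citet{gs}, under their numbering, and the comparison that replaces it.}\label{tab}
\begin{tabular}{@{}p{.22\textwidth}p{.42\textwidth}p{.29\textwidth}@{}}
\toprule
Result & Original analysis & Competitor used here\\
\midrule
Damage (Thm.~2) & Entailment criterion; acceptance criterion, including skipped atoms; rejected and accepted runs & $\emptyset$ and the flip set\\
Horn hub (Thm.~6) & Satisfiability criterion; the run before, at and after the error & $\emptyset$, and the hub with the last private atom of each rule\\
Wiener law (Lem.~7, Thm.~8) & Invariants linking blocks and inherited constraints to the growing Kruskal forest & The output altered across a cut\\
Clusters (Thm.~12) & Separate within and cross cases; induction on blocks and constraints & The union of two separate outputs\\
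\bottomrule
\end{tabular}
\end{table}

\section{IMPLICATION THEORIES AND HORN RULES}

Here the questions are the atoms of a satisfiable theory $\Phi$, and the codewords are its models. The \emph{backbone} $B$ consists of the atoms that lie in no feasible set. For $a\notin B$, the \emph{flip set} $K_a$ is the intersection of all feasible sets containing $a$. It thus consists of the atoms that must be wrong whenever $a$ is wrong. The atom $a$ has the \emph{single-flip property} if $K_a$ is itself feasible. These are the definitions of \citet{gs}, written with error sets.

\begin{theorem}[Damage of one wrong answer; Gui and Shen]\label{thm:damage}
Let $Z=\{a\}$ and let $\pi$ be any order. If $a\in B$, the output is the truth. If $a\notin B$ has the single-flip property, then
\[
D_\pi(a)=|K_a|\cdot\mathbf 1\{\first(K_a)=a\},
\]
and $\E_\pi D_\pi(a)=1$ under a uniform or exchangeable order.
\end{theorem}

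The comparison with $\emptyset$ shows that any errors in the output begin at $a$. The comparison with $K_a$ decides whether they occur and how far they extend. For 2-CNF theories, whose clauses have at most two literals, the single-flip hypothesis is automatic.

\begin{proposition}\label{prop:repair}
Let $\Phi$ be a 2-CNF theory and $L$ a set of literals consistent with it. Give each atom forced by $\Phi\wedge L$ its forced value, and every other atom its value in $x^\star$. The result is a model of $\Phi\wedge L$. In particular, every $a\notin B$ has the single-flip property.
\end{proposition}

\begin{corollary}[Conservation at every error rate]\label{cor:cons}
For a satisfiable 2-CNF theory, any truth, a uniform order and a common error rate $\eps\in[0,1]$,
\[
\eps(1-\eps)^{n-1}(n-|B|)\ \le\ R\ \le\ \eps\,(n-|B|).
\]
Consequently $-\eps^2n(n-1)\le R-\eps(n-|B|)\le0$.
\end{corollary}

Corollary~4 of \citet{gs} has $\frac12\eps^2n^2(n-1)$ in place of the final $0$, and assumes $\eps\le\frac12$. Using every answer unchanged has risk $\eps n$, so pruning is never worse, however many errors interact. For implication graphs both constant assignments are models. Thus $B=\emptyset$, each false positive or false negative has mean damage 1, and $R=\eps n+O(\eps^2)$.

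\paragraph{Horn rules.} For $k\ge1$ and $s\ge2$, the \emph{hub} has the rules $a\wedge b_{i,1}\wedge\dots\wedge b_{i,s-1}\to c_i$ for $1\le i\le k$, on $n=1+ks$ distinct atoms. Exactly the atoms $b_{i,j}$ are true in $x^\star$.

\begin{theorem}[Horn hub; Gui and Shen]\label{thm:hub}
Under a uniform order,
\[
\E_\pi D_\pi(a)=(k+1)\int_0^1(1-u^s)^k\,du
=\frac{(k+1)\,\Gamma(1+\frac1s)\,\Gamma(k+1)}{\Gamma(k+1+\frac1s)},
\]
which is $\Gamma(1+\frac1s)k^{1-1/s}(1+O(1/k))$. The damage at any other atom is 1. At a common error rate $\eps$, the risk is therefore $\eps n+\eps\,[\E_\pi D_\pi(a)-1]+O(\eps^2)$.
\end{theorem}

In a definite Horn theory, the \emph{cone size} $c_a$ of a false atom $a$ counts the atoms that become true, including $a$, when $a$ is added to the truth and the rules are applied. Conjecture~19 of \citet{gs} asserts that $\E_\pi D_\pi(a)\le C_s\,c_a^{1-1/s}$ when rules have at most $s$ premises. It fails for every $s\ge2$, because errors also travel backwards from conclusions to premises.

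\begin{proposition}[Cone size does not bound damage]\label{prop:counter}
For each integer $r\ge1$ there are a definite Horn theory with two premises per rule, a truth, and a false atom $a$ such that $c_a=2$ and $\E_\pi D_\pi(a)\ge r/32$ under a uniform order.
\end{proposition}

\section{ENTITY RESOLUTION WITH TRANSITIVITY PRUNING}

Now the questions are the pairs of records, the answers are ``same'' or ``different'', and the codewords are the partitions. The \emph{union-find pipeline} starts from singleton blocks and scans the pairs in order $\pi$. It skips a pair whose ends share a block, or whose two blocks are joined by an accepted ``different''. It queries every other pair, and merges the two blocks on ``same''. Its output is $G_\pi(y)$ by the uniqueness in Lemma~\ref{lem:compare} (Appendix~\ref{app:setting}).

\subsection{One Cluster}

Suppose that all $m$ records describe one entity, so that the loss $L_\pi$ is the number of pairs the output separates. The \emph{Kruskal tree} $T_\pi$ consists of the pairs whose ends are not connected by a path of earlier pairs. Let $d(u,v)$ be the distance in this tree, and put
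\[
W(T_\pi)=\sum_{\{u,v\}}d(u,v),\qquad W_2(T_\pi)=\sum_{\{u,v\}}d(u,v)^2.
\]
The first sum is the \emph{Wiener index}. Removing a tree edge $e$ leaves parts with $n_e$ and $m-n_e$ records.

\begin{theorem}[Wiener law; Gui and Shen]\label{thm:wiener}
Fix any order $\pi$. If the answers are wrong independently with probability $\delta\in[0,1]$, then
\[
\delta W(T_\pi)-\delta^2W_2(T_\pi)\ \le\ \E L_\pi\ \le\ \delta W(T_\pi).
\]
Moreover, $D_\pi(e)=n_e(m-n_e)$ for $e\in T_\pi$, and $D_\pi(e)=0$ for all other pairs.
\end{theorem}

Each tree edge is the first pair across some cut. A partition's decision on that edge can be reversed without changing any pair inside either side, so the output must follow the oracle there. Transitivity then controls every path with at most one wrong answer. The proof needs only pairwise independence of the errors on tree edges.

\subsection{Several Clusters}

Let the true clusters have sizes $s_1,\dots,s_K$, and let $\pi$ be uniform. Answers are wrong independently, at rate $\eps_w$ within clusters and $\eps_x$ between them. Let $g(s,t)$ be the mean damage at a cross pair when there are just two clusters, of sizes $s$ and $t$. Let $\mathrm{MST}_s$ be the Kruskal tree of a uniform order on $s$ records, that is, the minimum spanning tree for i.i.d.\ continuous weights.

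\begin{theorem}[First-order decomposition; Gui and Shen]\label{thm:multi}
The damage at a pair equals its damage in the run restricted to the one or two clusters containing its ends. Hence, with $\eps=\max(\eps_w,\eps_x)$,
\[
R=\eps_w\sum_i\E\,W(\mathrm{MST}_{s_i})+\eps_x\sum_{i<j}s_is_j\,g(s_i,s_j)+O(\eps^2).
\]
\end{theorem}

\section{DISCUSSION}

The damage theorem and the Wiener law follow from the same property of the decoder's output. In each case the constraints serve to supply a competitor, and there is no need to characterize which questions are skipped. We have not revisited the results of \citet{gs} on maximum-likelihood decoding, the Wiener indices of particular trees, the pivot pipeline, sorting or the size of $g$. In particular, our arguments do not settle their conjecture that $g(s,s)=\Theta(s^{2/3})$. Proposition~\ref{prop:counter} suggests that a damage bound for general Horn theories must also count the true premises that an error can overturn.

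\appendix
\section{Proofs}\label{app}

\subsection{Setting and comparison}\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Before $i$, the codeword $z$ agrees with $x$, and hence with every accepted answer. Both survive until $i$ and differ there, so $i$ is queried and $x_i=y_i$. Two distinct codewords cannot both have the stated property, since both would equal $y$ where they first differ.
\end{proof}

This proof uses only that skipped questions are implied and that the output is a codeword matching the accepted answers. The union-find pipeline meets both conditions: transitivity justifies its skips, its blocks never split, and blocks joined by an accepted ``different'' never merge. By uniqueness, it returns $G_\pi(y)$.

\subsection{Logical constraints}

\begin{proof}[Proof of Theorem~\ref{thm:damage}]
By \eqref{eq:compare} with $M=\emptyset$, either $X=\emptyset$ or $\first(X)=a$. If $a\in B$, only the first is possible. Otherwise take $M=K_a$, so that $Z\sd M=K_a\setminus\{a\}$.

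If $X=\emptyset$, then \eqref{eq:compare} gives $\first(K_a)\ne a$. If $\first(X)=a$, then $K_a\subseteq X$ by the definition of $K_a$, so $\first(K_a)=a$. In this case $X=K_a$, since otherwise \eqref{eq:compare} would place $\first(X\setminus K_a)$ in $K_a$.

An exchangeable order has $\first(K_a)=a$ with probability $1/|K_a|$, which gives mean damage 1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
In any clause, choose a literal that $x^\star$ satisfies. It remains true unless it is forced false, and then the clause has a second literal that is forced true. The literals of $L$ are forced, so they hold too. When $L$ is the wrong value of $a$ alone, the resulting error set is $K_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
\emph{Lower bound.} By Theorem~\ref{thm:damage} and Proposition~\ref{prop:repair}, the event $|Z|=1$ contributes $\eps(1-\eps)^{n-1}(n-|B|)$ to $R$. Bernoulli's inequality shows that this is at least $\eps(n-|B|)-\eps^2n(n-1)$.

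\emph{Upper bound.} Condition on the run through its first $j\ge0$ queries, and suppose that the set $U$ of atoms not yet forced is nonempty. No atom of $U$ has been scanned. The next query is therefore uniform on $U$, and its answer is independently wrong with probability $\eps$.

Let $p|U|$ be the number of ordered pairs $(a,b)\in U^2$ such that every survivor wrong at $a$ is wrong at $b$. Equivalently, every survivor correct at $b$ is correct at $a$. Counting by $a$, a wrong answer forces on average $p$ atoms of $U$ to wrong values. Counting by $b$, a correct answer forces on average $p$ atoms of $U$ to correct values. A correct answer forces none to a wrong value, because Proposition~\ref{prop:repair} supplies a survivor that is correct on all of $U$.

In expectation, the next query thus forces at least $p$ new atoms, and exactly $\eps p$ new wrong ones. Sum over the at most $n$ queries. Each atom outside $B$ becomes forced exactly once, so $R\le\eps(n-|B|)$.
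\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
Let $A_i$ be the $s$ atoms of rule $i$ other than $a$. A set is feasible exactly when it omits $a$ or meets every $A_i$. A single error away from $a$ is therefore feasible and has damage 1.

For $Z=\{a\}$, comparison with $\emptyset$ again gives $X=\emptyset$ or $\first(X)=a$. Let $M$ consist of $a$ and the last atom of each $A_i$. If $X=\emptyset$, then \eqref{eq:compare} gives $\first(M)\ne a$. If $\first(X)=a$, then $X$ meets each $A_i$ after $a$, so $\first(M)=a$. In this case $X=M$. Otherwise \eqref{eq:compare} would make $\first(X\sd M)$ the last atom of some $A_i$. That atom would be missing from $X$, so an earlier atom of $A_i$ would lie in $X\setminus M$, a contradiction.

The damage is thus $k+1$ if no $A_i$ wholly precedes $a$, and 0 otherwise. Generate $\pi$ by independent uniform arrival times in $[0,1]$. Given that $a$ arrives at time $u$, the first event has probability $(1-u^s)^k$. The substitution $v=u^s$ gives a Beta integral and the closed form. Stirling's formula gives the asymptotics, and \eqref{eq:first} gives the risk.
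\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Start with the rule $a\wedge b\to c$. Make $b$ the conclusion of $r^2$ rules, each with two new \emph{middle} atoms as premises. Make each middle atom the conclusion of $r$ rules, each with two new \emph{leaves} as premises. In the truth only $a$ and $c$ are false, so $c_a=2$. Let $Z=\{a\}$.

Use independent uniform arrival times, and put $t=1/(4r)$. Let $H$ be the closure under the rules of the true atoms that arrive before $t$; it contains neither $a$ nor $c$. The middle atoms belong to $H$ independently, each with probability at most $t+rt^2=5/(16r)$. Hence
\[
\Prob(b\in H)\le t+r^2\Big(\frac5{16r}\Big)^2<\frac12 .
\]
With probability at least $t^2/2$, therefore, $b\notin H$ and both $a$ and $c$ arrive before $t$.

On this event, the assignment whose true atoms are $H\cup\{a\}$ is a model that matches $y$ before time $t$. By Lemma~\ref{lem:compare}, the output cannot differ from it before $t$. So the output makes $a$ true and $c$ false. It must then falsify $b$, at least $r^2$ middle atoms, and at least $r^3$ leaves. The mean damage is at least $r^3t^2/2=r/32$.
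\end{proof}

\subsection{Entity resolution}

A pair \emph{crosses} a set $S$ of records if exactly one of its ends lies in $S$.

\begin{proof}[Proof of Theorem~\ref{thm:wiener}]
\emph{Tree edges.} Let $e=\{u,v\}\in T_\pi$, and let $S$ be the component of $u$ in the graph of pairs earlier than $e$. Then $e$ is the first pair crossing $S$. Split every block of the output $x$ into its parts inside and outside $S$. If $x$ separated $u$ and $v$, also merge the parts containing them. The new partition differs from $x$ at $e$, and only at crossing pairs. Lemma~\ref{lem:compare} gives $x_e=y_e$.

\emph{Paths.} Take any pair of records. Let its tree path have $d$ edges, $k$ of them answered ``different''. Since $x$ matches $y$ on the path, transitivity puts the two records together if $k=0$ and apart if $k=1$. Thus, for every $k$,
\[
k-k(k-1)\ \le\ \mathbf 1\{x\text{ separates the pair}\}\ \le\ k .
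\]
We have $\E k=\delta d$ and $\E\,k(k-1)=\delta^2d(d-1)\le\delta^2d^2$. Summing over pairs proves both bounds. If only $e$ is answered wrongly, then $k\le1$ on every path, and the loss is the number of tree paths through $e$. This is $n_e(m-n_e)$ if $e\in T_\pi$, and 0 otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $S$ be the union of the clusters containing the ends of the one wrong pair. Run the decoder separately on $S$ and on its complement, with the induced orders, and let $z$ be the union of the two outputs. Both $z$ and $y$ say ``different'' on every crossing pair.

Suppose that the full output $x$ differs from $z$, first at $f$. Lemma~\ref{lem:compare} gives $z_f\ne y_f$, so $f$ lies inside one side. Apply the lemma to the run on that side, with the restriction of $x$ as competitor. It gives $z_f=y_f$, a contradiction. Hence $x=z$. The run outside $S$ receives only correct answers, so all the damage is that of the run on $S$.

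The induced order on $S$ is uniform. By Theorem~\ref{thm:wiener}, the damages within cluster $i$ sum to $\sum_e n_e(s_i-n_e)$ over its Kruskal tree. This counts each tree path once per edge, so its mean is $\E\,W(\mathrm{MST}_{s_i})$. Each of the $s_is_j$ pairs between clusters $i$ and $j$ has mean damage $g(s_i,s_j)$. Substitution in \eqref{eq:first} completes the proof.
\end{proof}

\end{document}
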